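# Backward Coupling Before Recovery: The Exact Sample Exponent of Polynomial Staircases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward coupling exposes a hidden feature by multiplying the label by a score computed from other features. We ask how accurate this score has to be. For an arbitrary link of finitely many dense polynomial features, we determine the sample exponent of efficient recovery as a max–min over the accuracies of partially learned features. A spectral algorithm succeeds above this exponent. Below it, with noisy labels, every low-degree estimator misses an entire feature. The formula shows that feedback through features of vanishing overlap can save a polynomial factor, an effect that the usual Gaussian reference model does not predict. In particular, two tasks on the same quadratic features can require $d^4$ and $d^{7/2}$ samples separately, while $d^{10/3+o(1)}$ pooled samples suffice. The same tools apply to the deep staircase of Dandi et al., with blocks of $d^\epsilon$ features and flat upper spectra. For the actual non-Gaussian teacher and a learned score, we recover the hidden blocks from $\widetilde O(d^{2+\epsilon})$ samples. This is optimal up to logarithms under label noise, and improves on the predicted scale $d^3$.

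## 1 Introduction

Features of a hierarchical target need not become visible together. Some correlate with the label directly, while others do so only in products with the first. The standard account is a staircase: recover what is visible, condition on it, and look again (Abbe et al., 2023; Troiani et al., 2025; Damian et al., 2025). A jointly trained network does not wait for one step to finish. Its upper layers send signals down while the features they read are still mostly noise. This leads to our question:

> *How well must a feature be learned before its backward signal becomes useful?*

Our starting point is the backward coupling of Dandi et al. (2026b), an extension of Neural LoFi (Dandi et al., 2026a). An upper layer supplies a score $s(x)$, and a lower spectral step is rerun with the effective label $y\,s(x)$. In their *deep staircase*, the features are dense quadratic forms of a Gaussian input, and the score reveals blocks that the forward statistic misses. Their analysis replaces the features by Gaussian variables and asks that the score be recovered before it is used. It predicts, conditionally, that this takes $d^3$ samples, and leaves finite-sample guarantees open.

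Earlier theory covers two neighbouring cases. For linear features, the generative leap $k_\star$ gives the threshold $d^{\max(1,k_\star/2)}$ for every link (Damian et al., 2025). For polynomial features, known guarantees require a nonzero first or second Hermite coefficient of the link (Nichani et al., 2023; Wang et al., 2023; Fu et al., 2024; Tabanelli et al., 2026; Wortsman-Zurich et al., 2026).

We determine the exponent for every link, every feature degree and every fixed number of features. An inaccurate score has a definite price in samples, and so does a score built from the input norm. Balancing these prices gives a formula, which we prove by an algorithm and a matching low-degree lower bound for estimation.

The formula differs from the generative leap in kind. Its values need not be half-integers, and two hard tasks can together be easier than either one. The first task supplies an estimate of vanishing overlap that the second amplifies.

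Finally, we return to the deep staircase with growing blocks. We control the error of its Gaussian approximation and show that one backward pass reaches the parameter count.

## 2 Effective labels and their cost

**Polynomial features —** Let $x\sim\mathcal N(0,I_d)$, and let $\Phi(x)\in\mathbb R^D$ list the orthonormal Hermite polynomials of degree $q$, so that $D\asymp d^q$. We observe $n=d^\alpha$ independent samples of

$$h=A\Phi(x)\in\mathbb R^r,\qquad y\sim\mathsf P(\cdot\mid h),$$

where $A$ has independent $\mathcal N(0,1/D)$ entries and the link $\mathsf P$ is known. The target is $A^\top A$, which is asymptotically the projector onto the feature space.

Norms without a subscript are Euclidean or Frobenius. We call the indices of a tensor its *legs*, and square brackets denote contraction. For a bounded label transformation $T$, set

$$\bar T(h)=\mathbb E[T(y)\mid h],\qquad F_T(\lambda)=\mathbb E_{z\sim\mathcal N(0,I_r)}\bar T(\lambda+z),\qquad c_{m,j}(T)=\nabla^m\Delta^jF_T(0).$$

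Thus $c_{m,0}$ is the $m$-th Hermite tensor of $\bar T$, and $c_{m,j}$ is the $j$-fold trace of $c_{m+2j,0}$.

**Scores —** Let $\mathcal I$ be the family of $q$-subsets of $[d]$. The monomials $x^I=\prod_{i\in I}x_i$, for $I\in\mathcal I$, are all but an $O(1/d)$ fraction of the coordinates of $\Phi$. Let $\Psi_m(x)$ be the tensor with entries $x^{I_1}\cdots x^{I_m}$ when the $I_i\in\mathcal I$ are disjoint, and zero otherwise. With $\gamma_\tau$ the density of $\mathcal N(0,\tau^{1/q}I_d)$, define

$$\ell_{m,j}(x)=(2\partial_\tau)^j\Big[\tau^{-m}\frac{\gamma_\tau(x)}{\gamma_1(x)}\Big]_{\tau=1},\qquad \widehat{\mathcal T}=\widehat{\mathbb E}_n\big[T(y)\,\ell_{m,j}(x)\,\Psi_m(x)\big].\tag{1}$$

The *radial score* $\ell_{m,j}$ is a polynomial in $\|x\|^2$. It makes $\widehat{\mathcal T}$ see $c_{m,j}$, and multiplies its variance by $d^j$. Contracting a leg with an estimate $\hat a$ multiplies the label by the *learned score* $\langle\hat a,\Phi(x)\rangle$, up to terms that repeat an input coordinate.

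**Levels and steps —** The following count motivates our definition. Say that an estimate has *level* $e$ if it is a true direction plus noise of squared norm about $d^e$, so that its squared overlap is about $d^{-e}$. Using it as a score multiplies the variance by $d^e$. Producing level $e_1$ from scores of levels $e_2,\dots,e_m$ should therefore take $D\,d^{\,j+e_2+\dots+e_m-e_1}$ samples. A direction about which nothing is known counts as level $q/2$, because each uncontracted leg costs a factor $\sqrt D$ in a spectral method.

A *profile* is an orthonormal basis $v_1,\dots,v_r$ of $\mathbb R^r$ with levels $e_1,\dots,e_r\in[0,q/2]$, not all zero. A *step* of the profile is a tuple $(j;a_1,\dots,a_m)$ with $j\ge0$, $m\ge1$ and $e_{a_1}>0$, such that $c_{m,j}(T)[v_{a_1},\dots,v_{a_m}]\ne0$ for some $T$. Define

$$\boxed{\ \alpha_\star=\sup_{\text{profiles}}\ \inf_{\text{steps}}\ \big(q+j+e_{a_2}+\dots+e_{a_m}-e_{a_1}\big).\ }\tag{2}$$

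We call the expression in parentheses the *cost* of the step. Letting all levels tend to zero shows that $\alpha_\star\ge q$.

**Theorem 1 (Informal: the sample exponent).** *Fix $q$, $r$ and the link. If $\alpha>\alpha_\star$, a polynomial-time algorithm recovers $A^\top A$ with vanishing error. If $\alpha<\alpha_\star$ and the labels are noisy, every estimator of degree at most a small power of $d$ misses an entire feature. See Appendix C for the formal statement.*

**Backward coupling before recovery —** The algorithm keeps lists of estimates on a finite grid of levels. Its schedule depends only on the link, $q$ and $\alpha$.

> **Algorithm 1.** Start from empty lists. Apply the following moves, for any $(T,m,j)$, while they enlarge the subspace represented at some level. Each input estimate and each $\widehat{\mathcal T}$ is computed from fresh samples.
>
> 1. *Linear move.* Contract $m-1$ legs of $\widehat{\mathcal T}$ with estimates of levels $e_i$. Store the result at a level $e>q+j+\sum_ie_i-\alpha$.
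> 2. *Spectral move.* Contract $l\le m-2$ legs, where $j+\sum_ie_i+(m-l)q/2<\alpha$. Unfold along one free leg on two batches, obtaining $\widehat M$ and $\widehat M'$. Store the leading left singular vectors of $\widehat M\widehat M'^\top$ at level $0$.
>
> Return the projector onto the $r$ principal directions of the list at level $0$.

## 3 Lessons from the sample exponent

**When the Gaussian reference is right —** The Gaussian reference replaces $\Phi(x)$ by a standard Gaussian vector in $\mathbb R^D$. For a proper subspace $U\subset\mathbb R^r$, let $k(U)$ be the least $k\ge1$ such that some $c_{m,0}(T)$ is nonzero on $k$ vectors of $U^\perp$ and $m-k$ vectors of $U$. The generative leap is $k_\star=\max_Uk(U)$, and the reference predicts the exponent $q\max(1,k_\star/2)$.

**Proposition 1.** *For every link, $\;q+(k_\star/2-1)_+\le\alpha_\star\le q\max(1,k_\star/2)$.*

The prediction is therefore exact when $q=1$ or $k_\star\le2$. Beyond these cases it can fail.

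**Two hard tasks make an easier one —** Take $r=2$ and write $h=\rho(\cos\theta,\sin\theta)$. Consider two tasks with labels $\pm1$ and conditional means

$$f_1(h)=\tfrac12\cos M\theta,\qquad f_2(h)=\psi(\rho)\cos\theta .$$

Here $|\psi|\le\frac12$, and for standard Gaussian $h$ the moment $\mathbb E[\psi(\rho)\rho^{2k+1}]$ vanishes for $k<J$ but not for $k=J$. In the *pooled* problem, a fair coin assigns each sample to one task, and the assignment is observed.

**Theorem 2 (Cooperation before recovery).** *Let $M\ge3$ and $\frac12<\frac J{M-1}<\frac q2$. Low-degree estimators do asymptotically no better than ignoring the data on task 1 when $\alpha<qM/2$, and on task 2 when $\alpha<q+J-\frac12$. The pooled problem has the strictly smaller exponent*

$$\alpha_\star=q+J-\frac J{M-1}.$$

For $q=2$, $M=4$ and $J=2$, the three exponents are $4$, $7/2$ and $10/3$. At $\alpha=10/3+\delta$, the radial score on task 2 gives an estimate at level $2/3-\delta$, whose overlap vanishes. Its cube is then used as a score on task 1. Each such pass maps $e$ to $3e-4/3-\delta$, and finitely many passes reach level $0$. If only level $0$ were allowed, neither move could start below $\alpha=4$.

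In the Gaussian reference, pooling never lowers the exponent of the first recovery, since $k(\{0\})$ for the pool is the minimum over the tasks. Taking $q=2$ and $J=M-2$ also shows that the denominator of $\alpha_\star$ can be arbitrarily large.

**The deep staircase at its parameter count —** Let $q=2$ and $h=(h_U,h_V,h_W)$, with three blocks of even size $p\asymp d^\epsilon$ and $0<\epsilon<1$. The teacher of Dandi et al. (2026b) is

$$y=\tanh\Big(\frac{Q+ZS}{\sqrt2}+b_0\Big),\qquad Q=\frac{h_U^\top B_Qh_U-\operatorname{tr}B_Q}{\sqrt2},\qquad S=\operatorname{sign}(h_V^\top Ch_W),$$

with $Z$ defined like $Q$ from a matrix $B_Z$. We use the flat spectra of their experiments: $B_Q=I/\sqrt p$, $B_Z$ is symmetric and traceless with eigenvalues $\pm p^{-1/2}$, and $\sqrt p\,C$ is orthogonal. We assume $b_0\neq0$. The learner does not know $B_Z$ or $C$.

> **Algorithm 2.** Write $\widehat{\mathcal T}_m=\widehat{\mathbb E}_n[y\Psi_m(x)]$, with a fresh batch on each line. Order eigenvalues by modulus.
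>
> 1. *Lower forward step.* Let $\widehat P$ project onto the $p$ leading eigenvectors of $\widehat{\mathcal T}_2$.
> 2. *Upper forward step.* Let $\widehat H$ maximize $|\widehat{\mathcal T}_4[H,H]|$ over symmetric, traceless, unit-norm $H=\widehat PH\widehat P$. This is an eigenvector problem.
> 3. *Backward step.* Let $\widehat P'$ project onto the $2p$ leading eigenvectors of $(I-\widehat P)\,\widehat{\mathcal T}_4[\widehat H]\,(I-\widehat P)$.

**Theorem 3 (Informal: the deep staircase).** *Algorithm 2 recovers the visible and the hidden blocks from $\widetilde O(d^{2+\epsilon})$ samples. With label noise, every estimator needs $\Omega(d^{2+\epsilon})$. See Appendix E.*

The scale $d^3$ comes from resolving a cross-layer singular value of order $d^{-1/2}$. Algorithm 2 takes its score directly from the upper forward step, so this singular value plays no role. The bottleneck is therefore not a property of the teacher.

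## 4 Conclusion

A score with squared overlap $d^{-e}$ can be used at a price of $d^e$ in samples. Together with radial scores, this gives the exact low-degree exponent for any link of finitely many dense polynomial features, and it shows that feedback can help well before recovery.

Our algorithms use fresh batches and explicit Hermite statistics, so we make no claim about gradient descent or the original BackLoFi implementation. The low-degree bound is evidence of hardness, and does not cover all polynomial-time algorithms. An analogue of (2) for general links on growing blocks remains open.

## A Further related works

**Radial information and warm starts —** Our radial score is a form of the partial trace of Hopkins et al. (2016) and Damian et al. (2024). The latter also amplify a weak estimate when the generative exponent is odd. Joshi et al. (2025) identified the role of the input norm in these methods, where it improves the runtime but not the sample exponent. Latourelle-Vigeant and Misiakiewicz (2026) treat several linear features under spherically symmetric inputs. Their lower bounds concern detection, and can leave a gap when the hardest step has degree one. Such steps generate the intermediate levels in (2). Unfolding and power iteration go back to Montanari and Richard (2014), and our spectral move is a two-batch version of the statistic of Damian et al. (2025).

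**Gaussian approximation —** Tabanelli et al. (2026) bound projected moments for $\epsilon<1/3$ and conjecture recovery with estimated features. Wortsman-Zurich et al. (2026) obtain forward recovery thresholds for power-law weights. Wen et al. (2025) exhibit a different failure of Gaussian equivalence, for random features. We use the fact that $h$ is exactly Gaussian over the teacher at a fixed input, as in Diaconis and Freedman (1984).

**Low-degree estimation —** Cumulant bounds are due to Schramm and Wein (2022), and the use of dual certificates to Sohn and Wein (2025). Lemma C.3 adapts both to coordinate degree (Hopkins, 2018) in the labels.

## B Population tensors and sampling error

In this appendix $|\bar T|\le1$, and either $r$ and the link are fixed, or $j=0$ and $r=o(d)$. Write $c=c_{m,j}(T)$, so that $\|c\|=O(1)$. Let $A_J$ be column $J$ of $A$, and let $\bar A$ be $A$ with the columns outside $\mathcal I$ set to zero. Standard Gaussian matrix bounds give $\|A-\bar A\|_{\rm op}\to0$ and $\|\bar A\bar A^\top-I\|_{\rm op}\to0$ in every $L^k$.

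**The kernel.** Put $K(x,x')=\langle\Phi(x),\Phi(x')\rangle/D$, $t(x)=K(x,x)$, $R=\|x\|^2/d$ and $x_\tau=\tau^{1/(2q)}x$. By Mehler's formula, $DK$ is the coefficient of $\rho^q$ in

$$(1-\rho^2)^{-d/2}\exp\frac{2\rho\langle x,x'\rangle-\rho^2(\|x\|^2+\|x'\|^2)}{2(1-\rho^2)}.$$

It is thus $\langle x,x'\rangle^q/q!$ plus a fixed combination of terms $\langle x,x'\rangle^a\|x\|^{2b}\|x'\|^{2b'}d^{b''}$, with $a<q$ and $a+2(b+b'+b'')\le q$. Two facts follow.

- **(K1)** For independent $x,x'$, the kernel $K(x_\tau,x'_{\tau'})$ and its derivatives in $\tau,\tau'$ near $1$ are $O(D^{-1/2})$ in every $L^k$.
- **(K2)** We have $t(x)=R^q+g_d(R)/d$, where $g_d$ is a polynomial of bounded degree and coefficients. Evaluating at $x=\sqrt R\,(1,\dots,1)$ and keeping the coordinates in $\mathcal I$ gives $t\ge R^q/2$ for large $d$. Hence $t-1=O(d^{-1/2})$ and $1/t=O(1)$ in every $L^k$.

**Lemma B.1 (Expansion in the teacher).** *For $S\subset[d]$ of size $qm$, let $\mathcal P_c(S)=\frac1{m!}\sum c[A_{J_1},\dots,A_{J_m}]$, summed over ordered partitions of $S$ into $q$-sets. Then*

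$$\mathbb E_A\sum_S\Big(\mathbb E[T(y)\ell_{m,j}(x)x^S\mid A]-\mathcal P_c(S)\Big)^2\to0 .$$

*Proof.* Write $\ell=\ell_{m,j}$. A change of variables gives

$$\mathbb E_x[f(x)\ell(x)x^S]=(2\partial_\tau)^j\big[\tau^{-m/2}\,\mathbb E_xf(x_\tau)x^S\big]_{\tau=1}.\tag{3}$$

At $\tau=1$, the first derivative of $\log(\gamma_\tau/\gamma_1)$ is $O(\sqrt d)$ and the higher ones are $O(d)$, in every $L^k$. Hence $\|\ell\|_{L^k}=O(d^{j/2})$.

At fixed $x$, the vector $h$ is $\mathcal N(0,t(x)I_r)$ over $A$. Expand $\bar T(h)=\sum_kf_k(x)$, where

$$f_k=\frac{t^{k/2}}{k!}\big\langle\beta_k(t),\mathrm{He}_k(h/\sqrt t)\big\rangle,\qquad\beta_k(t)=\nabla_\lambda^k\,\mathbb E\bar T(\lambda+\sqrt t\,z)\big|_{\lambda=0}.$$

Bessel's inequality gives $\sum_kt^k\|\beta_k(t)\|^2/k!\le1$. The heat equation gives $2\partial_t\beta_k=\operatorname{tr}\beta_{k+2}$, so $(2\partial_t)^j\beta_m(1)=c$. Different orders are orthogonal over $A$, and with $t'=t(x')$,

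$$\mathbb E_A[f_k(x)f_k(x')]=\langle\beta_k(t),\beta_k(t')\rangle\,K(x,x')^k/k!.\tag{4}$$

*Orders $k\le m$.* The function $f_k$ is a polynomial of degree at most $qk$ in $x$, with radial coefficients. By sign symmetry, a monomial contributes only if it is odd in every coordinate of $S$. This leaves nothing for $k<m$, and only $x^S$ for $k=m$. By (3), the contribution is $\mathcal P_{\tilde c}(S)$, with

$$\tilde c=(2\partial_\tau)^j\,\mathbb E_x\big[(x^S)^2\beta_m(t(x_\tau))\big]_{\tau=1}.$$

For fixed $r$, (K2) shows that $t(x_\tau)\to\tau$ together with its derivatives, and supplies uniform integrability. So $\tilde c\to c$.

For $j=0$ and $r=o(d)$, use $\|\operatorname{tr}^i\beta_{m+2i}(1)\|\le r^{i/2}\sqrt{(m+2i)!}$ in the Taylor series of $\beta_m$. This gives $\|\beta_m(t)-c\|\le C\sqrt r\,|t-1|$ whenever $\sqrt r\,|t-1|\le\frac12$. Bessel's bound and (K2) then give $\|\tilde c-c\|\to0$.

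In both cases $\mathbb E_A\sum_S\mathcal P_{\tilde c-c}(S)^2\le C\|\tilde c-c\|^2\to0$.

*Orders $k>m$.* Let $G(x,x')=\sum_Sx^Sx'^S$, so that $\|G\|_{L^2}=O(D^{m/2})$. Write the sum of squares as an expectation over independent $x,x'$. For $m<k\le m+2j$, equations (3) and (4) express the contribution of $f_k$ as

$$\frac{(4\partial_\tau\partial_{\tau'})^j}{k!}\Big[(\tau\tau')^{-m/2}\,\mathbb E\,G\,\big\langle\beta_k(t(x_\tau)),\beta_k(t(x'_{\tau'}))\big\rangle K(x_\tau,x'_{\tau'})^k\Big]_{\tau=\tau'=1}.$$

By (K1), (K2) and Hölder's inequality, this is $O(D^{(m-k)/2})$.

By (4) and Bessel's inequality, the remaining orders have total covariance at most $|K/\sqrt{tt'}|^{m+2j+1}$ in modulus. They contribute $O(D^{m/2}d^jD^{-(m+2j+1)/2})=o(1)$. ∎

We now compare $\mathcal T=\mathbb E[\widehat{\mathcal T}\mid A]$ with the planted tensor $\mathcal S=(\bar A^\top)^{\otimes m}c$. Their difference is not small, but low-rank contractions do not see it.

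**Lemma B.2 (Planted structure).** *We have $\|\mathcal T\|=O_{\mathbb P}(1)$. Uniformly over matrices $P_i$ of rank at most $r$ and bounded operator norm, and over bounded vectors $u_i$,*

$$\|(I\otimes P_2\otimes\dots\otimes P_m)(\mathcal T-\mathcal S)\|=o_{\mathbb P}(1),\tag{5}$$

$$\|\mathcal T[u_1,\dots,u_l]\|\le C\,\|c[\bar Au_1,\dots,\bar Au_l]\|+o_{\mathbb P}(1).\tag{6}$$

*Proof.* Identify $\mathbb R^{\mathcal I}$ isometrically with the symmetric tensors in $(\mathbb R^d)^{\otimes q}$ that vanish on repeated indices. Each leg then has $q$ slots. Let $\operatorname{Off}$ zero out every entry with a repeated index. Lemma B.1 reads

$$\mathcal T=\frac1{m!\,q!^m}\sum_\sigma\operatorname{Off}(\sigma\mathcal S)+o_{\mathbb P}(1),$$

where $\sigma$ runs over permutations of the $qm$ slots. This bounds $\|\mathcal T\|$.

We have $\mathbb E\|\mathcal S\|^2\le(1+o(1))\|c\|^2$. Independence of distinct columns gives $\mathbb E\|\operatorname{Off}\mathcal S\|^2=(1-o(1))\|c\|^2$. Since $\operatorname{Off}$ is an orthogonal projection that commutes with $\sigma$, it can be dropped from any term at cost $o_{\mathbb P}(1)$.

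Call a leg of $\sigma\mathcal S$ *intact* if its slots all come from one leg of $\mathcal S$. Let $Y$ unfold $\operatorname{Off}(\sigma\mathcal S)$ along a leg that is not intact. We claim that $\mathbb E\operatorname{tr}(YY^\top)^2=O(d^{-2})$.

The trace is a sum, over $2qm$ indices in $[d]$, of products of four entries of $Y$. Each entry contracts $c$ with $m$ factors $A_J$. Wick's formula pairs factors with equal sets $J$, and $\operatorname{Off}$ forbids pairs within one entry. No copy of $c$ is therefore traced with itself, and Cauchy–Schwarz bounds each pairing by $D^{-2m}\|c\|^4$.

In each entry, at least two factors are split between the row and the column of $Y$. A split factor shares its row indices with one neighbouring entry and its column indices with the other. It can be paired only if one of its indices takes the same value as another summation index. There are at least eight split factors, and each index lies in two factors. So at least four indices take repeated values, which leaves $O(d^{2qm-2})$ terms and proves the claim.

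For $P$ of rank at most $r$, it follows that

$$\|PY\|^2\le\|P\|_{\rm op}^2\sqrt{r\operatorname{tr}(YY^\top)^2}=o_{\mathbb P}(1).$$

In (5), only terms with legs $2,\dots,m$ intact survive. These have all legs intact, there are $m!\,q!^m$ of them, and each equals $\mathcal S$. In (6), only terms with the first $l$ legs intact survive, and each has norm at most $\|\bar A\|_{\rm op}^{m-l}\|c[\bar Au_1,\dots,\bar Au_l]\|$. ∎

For the sampling error, Gaussian hypercontractivity gives, for every tensor $u$ and every $k\ge2$,

$$\|T(y)\ell_{m,j}(x)\langle\Psi_m(x),u\rangle\|_{L^k}\le Ck^Cd^{j/2}\|u\|.\tag{7}$$

**Lemma B.3 (Sampling error).** *Let $Y$ be a random matrix with $D_1\le n$ rows, such that $\|\langle Y,u\rangle\|_{L^k}\le Ck^C\sigma\|u\|$ for all $u$ and $k\ge2$. Let $E$ be the centered mean of $n$ independent copies, and let $H$ be deterministic. If $n$ and all dimensions are polynomial in $d$, then*

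$$\mathbb E\|EH^\top\|_{\rm op}^2=\widetilde O\Big(\frac{\sigma^2}n\big(\|H\|^2+D_1\|H\|_{\rm op}^2\big)\Big).$$

*Proof.* For independent centered $d_1\times d_2$ matrices $X_i$, the main theorem of Tropp (2016) gives

$$\mathbb E\Big\|\sum X_i\Big\|_{\rm op}^2\le C\log^2(d_1+d_2)\Big(\Big\|\sum\mathbb EX_iX_i^\top\Big\|_{\rm op}+\Big\|\sum\mathbb EX_i^\top X_i\Big\|_{\rm op}+\mathbb E\max_i\|X_i\|_{\rm op}^2\Big).$$

Take $X_i=(Y_i-\mathbb EY)H^\top/n$. The hypothesis with $k=2$ bounds the first two terms by $C\sigma^2\|H\|^2/n$ and $C\sigma^2D_1\|H\|_{\rm op}^2/n$. With $k\asymp\log n$ and Frobenius norms, it bounds the third by $\widetilde O(\sigma^2D_1\|H\|^2/n^2)$. ∎

## C The sample exponent: proof of Theorem 1

### C.1 Assumptions and formal statement

**Assumption 1 (Model).** The degree $q$, the number of features $r$ and the link are fixed, and $n=\lfloor d^\alpha\rfloor$.

**Assumption 2 (Label noise).** The link has a density $\pi(y\mid h)$ with respect to a measure $\nu$. It satisfies $0<\pi_-(y)\le\pi(y\mid h)\le\pi_+(y)$, where $\Lambda=\int\pi_+^2/\pi_-\,d\nu<\infty$.

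Assumption 2 holds for a bounded function plus Gaussian noise of any positive variance. It also holds for finitely many labels whose probabilities are bounded below.

An estimator has *label degree* at most $L$ if it is a sum of square-integrable terms, each depending on at most $L$ labels. Each term may depend arbitrarily on those labels and on all the inputs. This class contains every polynomial of degree $L$ in the data.

**Theorem C.1 (Formal version of Theorem 1).** *Let Assumption 1 hold.*

*(a) If $\alpha>\alpha_\star$, a polynomial-time estimator satisfies $\|\widehat\Pi-A^\top A\|\to0$ in probability.*

*(b) Let Assumption 2 hold as well. Take a profile whose steps have infimal cost greater than $\alpha$; one exists whenever $\alpha<\alpha_\star$. Put $\mathcal H=\{a:e_a>0\}$. There is $\eta>0$ such that every estimator of label degree at most $d^\eta$, even if given $A^\top v_a$ for all $a\notin\mathcal H$, satisfies*

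$$\mathbb E\|\widehat\Pi-A^\top A\|^2\ge|\mathcal H|-o(1).$$

The bound in (b) is the error obtained by ignoring the data.

### C.2 Proof of recovery

**Proof sketch.** Proposition C.2 shows that the two moves deliver the stated levels. Once no move helps, the subspaces obtained so far define a profile. Its cheapest step would be a further useful move, unless every direction is already at level $0$.

By decreasing $\alpha$ slightly, we may use any bounded number of batches of size $n$. Call a subspace $V\subset\mathbb R^r$ *available at level* $e\in[0,q/2)$ if a polynomial-time procedure on boundedly many batches outputs a list, of fixed length, of vectors $\hat a_k=\bar A^\top w_k+g_k$ such that:

- the matrix $\Gamma=\sum_kw_kw_k^\top$ is deterministic, does not depend on $d$, and has range $V$;
- each $\mathbb E[g_kg_k^\top\mid A]$ has operator norm $o_{\mathbb P}(1)$ and trace $o_{\mathbb P}(d^e)$.

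The vectors $w_k$ may be random and unknown.

**Proposition C.2 (The two moves).** *Let $\alpha>q$ and $0\le l<m$, and let $V_1,\dots,V_l$ be available at levels $e_1,\dots,e_l$. Let $W$ be the span of the vectors $c[w_1,\dots,w_l,u_1,\dots,u_{m-l-1}]$, with $w_i\in V_i$ and $u_i\in\mathbb R^r$.*

*(i) If $l=m-1$, then $W$ is available at every level $e\in[0,q/2)$ with $e>q+j+\sum e_i-\alpha$.*

*(ii) If $k=m-l\ge2$ and $\alpha>j+\sum e_i+kq/2$, then $W$ is available at level $0$.*

*Proof.* Run the $l$ procedures on disjoint batches, so that they are independent given $A$. Consider every tuple $(\hat a_1,\dots,\hat a_l)$ with one member from each list. For independent vectors $\xi_i$,

$$\mathbb E\|\mathcal T[\xi_1,\dots,\xi_l]\|^2\le\|\mathcal T\|^2\prod_i\|\mathbb E\xi_i\xi_i^\top\|_{\rm op}.$$

Expanding multilinearly therefore gives

$$\mathbb E\big[\|\mathcal T[\hat a_1,\dots,\hat a_l]-\mathcal T[\bar A^\top w_1,\dots,\bar A^\top w_l]\|^2\,\big|\,A\big]=o_{\mathbb P}(1).\tag{8}$$

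By (7), one contracted sample has noise parameter $\sigma^2=d^j\prod_i\|\hat a_i\|^2$. Its mean given $A$ is $O_{\mathbb P}(d^{j+\sum e_i})$.

(i) Output $\widehat{\mathcal T}[\hat a_1,\dots,\hat a_l]$ for each tuple. By (8) and (5), it equals $\bar A^\top c[w_1,\dots,w_l]$ plus two errors. The first has conditional second moment $o_{\mathbb P}(1)$. The second is the sampling error, whose second-moment matrix is at most $O_{\mathbb P}(d^{j+\sum e_i-\alpha})I=o_{\mathbb P}(d^e/D)I$. The new matrix $\Gamma$ is determined by $c$ and the old ones, and has range $W$.

(ii) Unfold each contracted tensor along one free leg, and place the results side by side. Two batches give $M+E$ and $M+E'$, where $M$ comes from $\mathcal T$ and $\|M\|=O_{\mathbb P}(1)$. The quantity $\vartheta=\sigma^2D^{k/2}/n$ is polynomially small.

Apply Lemma B.3 conditionally, three times. With $H=M$, it bounds $\|EM^\top\|_{\rm op}^2$ and $\|E'M^\top\|_{\rm op}^2$ by $\widetilde O_{\mathbb P}(\vartheta)$. With $H=I$, it gives $\|E'\|^2\le D\|E'\|_{\rm op}^2=\widetilde O_{\mathbb P}(\sigma^2D^k/n)$. With $H=E'$, it then gives $\|EE'^\top\|_{\rm op}^2=\widetilde O_{\mathbb P}(\vartheta^2)$. Hence $(M+E)(M+E')^\top=MM^\top+o_{\mathbb P}(1)$ in operator norm.

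Let $M_0$ be the corresponding unfolding of the tensors $c[w_1,\dots,w_l]$. Then $M_0M_0^\top$ is deterministic and has range $W$. By (8) and (5), applying $\bar A$ to every free leg of $M$ gives $M_0+o_{\mathbb P}(1)$. So $M$ has $\dim W$ singular values bounded below. By (8) and (6), $\|u^\top M\|=o_{\mathbb P}(1)$ uniformly over unit vectors $u\perp\bar A^\top W$.

The leading $\dim W$ left singular vectors of $(M+E)(M+E')^\top$ are therefore $\bar A^\top w_k+o_{\mathbb P}(1)$, for some orthonormal basis $(w_k)$ of $W$. The errors are bounded by $1+\|\bar A\|_{\rm op}$, so their conditional second moments also vanish. ∎

*Proof of Theorem C.1(a).* Choose $0<\delta<\alpha-\alpha_\star$ such that $q/(2\delta)$ is an integer. For $e\in\{0,\delta,\dots,q/2-\delta\}$, let $V_e$ be the largest subspace that finitely many moves make available at a level at most $e$. It exists because lists can be concatenated. Set $V_{q/2}=\mathbb R^r$. Take an orthonormal basis adapted to this increasing family, and let $e_a$ be the first level whose subspace contains $v_a$.

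Suppose that $V_0\neq\mathbb R^r$. This is then a profile, so it has a step of cost below $\alpha-\delta$. We may assume that $e_{a_1}$ is the largest level in the step, since this reordering does not increase the cost. Let $k$ be the number of legs at level $q/2$.

If $k\ge2$, the cost equals $j+\sum e_{a_i}+kq/2$, where the sum runs over the other legs. Part (ii) then places in $V_0$ a subspace that is not orthogonal to $v_{a_1}$.

If $k\le1$, apply part (i) to the legs $a_2,\dots,a_m$. It places such a subspace in $V_{e_{a_1}-\delta}$.

Both conclusions contradict the choice of basis, so $V_0=\mathbb R^r$. Then $\sum_k\hat a_k\hat a_k^\top=\bar A^\top\Gamma\bar A+o_{\mathbb P}(1)$ with $\Gamma\succ0$. The projector onto its $r$ leading eigenvectors is $A^\top A+o_{\mathbb P}(1)$. ∎

### C.3 Proof of the lower bound

**Proof sketch.** Lemma C.3 bounds low-degree correlations by cumulants of the likelihoods. Given the inputs, these cumulants are sums over connected graphs on the samples. Lemma C.4 turns the costs of the profile into bounds on the vertices, and these bounds telescope along a spanning tree.

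Multiplying all levels by $1-\varepsilon$ changes a cost $q+u$ into at least $q+(1-\varepsilon)u$. We may therefore assume, for some $\delta>0$, that every step costs at least $\alpha+\delta$ and that $2e_a\le q-\delta$ for all $a$. By rotation invariance of the prior, take $(v_a)$ to be the standard basis. Write $h=(h_U,h_{\mathcal H})$, where $U$ collects the coordinates of level $0$.

By (K1), (K2), hypercontractivity and a union bound, the following holds with probability $1-o(1)$ for all samples $\mu\ne\mu'$:

$$|K(x_\mu,x_{\mu'})|\le d^{\eta-q/2},\qquad|t(x_\mu)-1|\le d^{\eta-1/2},\qquad\|\Phi(x_\mu)\|_\infty\le d^\eta.\tag{9}$$

We condition on such inputs and on the rows $A_U$. Regard $\pi_\mu=\pi(y_\mu\mid h(x_\mu))$ as a function of the remaining rows $A_{\mathcal H}$, with $y_\mu$ as a parameter.

**Lemma C.3 (Cumulant certificate).** *Let $w(A_{\mathcal H})$ be centered and square-integrable. Let $\kappa_S(y_S)$ be the joint cumulant of $w$ and $(\pi_\mu)_{\mu\in S}$ under the prior. Every $f$ of label degree at most $L$ satisfies*

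$$(\mathbb E\,wf)^2\le\mathbb Ef^2\sum_{1\le|S|\le L}\int\frac{\kappa_S^2}{\prod_{\mu\in S}\pi_-(y_\mu)}\,d\nu^{\otimes S}.$$

*Proof.* Put $u_S=\kappa_S/\prod_{\mu\in S}\pi_\mu$. For $\mu\in S$, integrating $\kappa_S$ over $y_\mu$ replaces $\pi_\mu$ by the constant $1$, and so gives zero. Thus $u_S$ has mean zero given $A$ and all labels except $y_\mu$. It follows that the $u_S$ are orthogonal, and that $u_S$ is orthogonal to any $f_{S'}(y_{S'})$ unless $S\subset S'$.

The moment–cumulant formula gives

$$\sum_{\emptyset\ne S\subset S'}\mathbb E[u_Sf_{S'}]=\int f_{S'}\sum_{\emptyset\ne S\subset S'}\kappa_S\,\mathbb E\prod_{S'\setminus S}\pi_\mu=\int f_{S'}\,\mathbb E\Big[w\prod_{S'}\pi_\mu\Big]=\mathbb E[wf_{S'}].$$

Hence $\mathbb E[wf]=\mathbb E[f\sum_{1\le|S|\le L}u_S]$. Cauchy–Schwarz and $\pi_\mu\ge\pi_-(y_\mu)$ finish the proof. ∎

For a multi-index $\mathbf k\in\mathbb N^{\mathcal H}$, define

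$$\zeta_{\mathbf k}(t;y,h_U)=\partial_\lambda^{\mathbf k}\,\mathbb E_z\,\pi(y\mid h_U,\lambda+\sqrt t\,z)\big|_{\lambda=0}.$$

For $\mathbf k\ne0$, let $j(\mathbf k)$ be the least $j$ such that $\partial_{\mathcal H}^{\mathbf k}\partial_U^{\mathbf l}\Delta^jF_T(0)\ne0$ for some $\mathbf l$ and $T$, capped at $\lceil\alpha+\delta\rceil$. The assumption on costs gives, for every $b$ with $k_b\ge1$,

$$j(\mathbf k)\ge\alpha+\delta-q+2e_b-\sum_{b'}k_{b'}e_{b'}.\tag{10}$$

This also holds at the cap, since the right side is at most $\alpha+\delta$.

**Lemma C.4 (Vertex bound).** *For almost every $(y,h_U)$, all $\mathbf k\neq0$ and $|t-1|\le\frac12$,*

$$|\zeta_{\mathbf k}(t;y,h_U)|\le C^{|\mathbf k|}\sqrt{\mathbf k!}\;|t-1|^{j(\mathbf k)}\,\pi_+(y).$$

*Proof.* Writing $\zeta_{\mathbf k}$ as a Hermite coefficient gives $|\zeta_{\mathbf k}|\le t^{-|\mathbf k|/2}\sqrt{\mathbf k!}\,\pi_+$. By the heat equation, each $t$-derivative of bounded order is then at most $C^{|\mathbf k|}\sqrt{\mathbf k!}\,\pi_+$.

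Let $i<j(\mathbf k)$. Integrate $(2\partial_t)^i\zeta_{\mathbf k}(1)$ against $T(y)\mathrm{He}_{\mathbf l}(h_U)$, under $\nu$ and the standard Gaussian law. The result is $\partial_{\mathcal H}^{\mathbf k}\partial_U^{\mathbf l}(\Delta-\Delta_U)^iF_T(0)$, which is zero. Since $T$ and $\mathbf l$ are arbitrary, this derivative vanishes almost everywhere. Taylor's theorem gives the bound. ∎

Each $h_U(x_\mu)$ has a density, so the lemma applies almost surely at every sample.

*Proof of Theorem C.1(b).* Fix $a\in\mathcal H$ and distinct coordinates $I,J$ of $\Phi$. Let $w=DA_{aI}A_{aJ}$, and take $s=|S|\le d^\eta$.

*Graph expansion.* The vectors $h_{\mathcal H}(x_\mu)$ are jointly Gaussian, with covariances $K_{\mu\mu'}I$, where $K_{\mu\mu'}=K(x_\mu,x_{\mu'})$. Add mean shifts $\lambda_\mu$. The expectation of $\prod_S\pi_\mu$ and its $\lambda$-derivatives are holomorphic in the off-diagonal entries on $|K_{\mu\mu'}|<1/(2s)$, because the covariance has positive definite real part there. Moreover $\partial/\partial K_{\mu\mu'}=\sum_b\partial_{\lambda_{\mu b}}\partial_{\lambda_{\mu'b}}$.

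The Taylor series at zero is Kibble's (1945) expansion. It runs over loopless multigraphs on $S$ whose edges are coloured by $\mathcal H$. A graph with multiplicities $g_{\mu\mu'b}$ and colour degrees $\mathbf k_\mu$ has weight

$$\prod_{\mu<\mu',\,b}\frac{K_{\mu\mu'}^{\,g_{\mu\mu'b}}}{g_{\mu\mu'b}!}\ \prod_\mu\zeta_{\mathbf k_\mu}\big(t(x_\mu);y_\mu,h_U(x_\mu)\big).$$

By Gaussian integration by parts, inserting $w$ adds a root with two labelled edges of colour $a$. If they end at $\mu$ and $\mu'$, which may coincide, they carry the weights $\Phi_I(x_\mu)/\sqrt D$ and $\Phi_J(x_{\mu'})/\sqrt D$.

The multinomial bound gives $\mathbf k_\mu!\le(s+1)^{|\mathbf k_\mu|}\prod_{\mu',b}g_{\mu\mu'b}!$. By (9) and Lemma C.4, a graph with $N$ edges has weight at most

$$(Cd^{C\eta})^N\;d^{-\frac12\left(qN+\sum_\mu j(\mathbf k_\mu)\right)}\prod_\mu\pi_+(y_\mu)\tag{11}$$

in modulus, where $j(0)=0$. There are at most $(r(s+1)^2)^N$ such graphs, so all these series converge absolutely for small $\eta$. Weights factor over connected components. Hence $\kappa_S$ is the sum over the connected graphs on $S$ and the root.

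*Telescoping.* In a connected graph, fix a spanning tree. Apply (10) at each $\mu$, with $b$ the colour of the edge from $\mu$ towards the root. Give each edge the level of its colour. In the sum over $\mu$, the last term of (10) counts every edge twice, except the two root edges, which it counts once. The $s$ tree edges therefore cancel, leaving

$$\sum_\mu j(\mathbf k_\mu)\ge s(\alpha+\delta-q)+2e_a-2\sum_{\text{non-tree edges}}e\ \ge\ s(\alpha+\delta-q)-(N-s)(q-\delta).$$

Equivalently, $qN+\sum_\mu j(\mathbf k_\mu)\ge s\alpha+N\delta$. Summing (11) over $N\ge s$, with $\eta$ small compared with $\delta$, gives

$$|\kappa_S|\le2\,n^{-s/2}d^{-s\delta/4}\prod_\mu\pi_+(y_\mu).$$

The sum in Lemma C.3 is thus at most $4\sum_{s\ge1}(\Lambda d^{-\delta/2})^s=o(1)$, uniformly in $a$, $I$ and $J$.

*Conclusion.* Up to a known term, $D(A^\top A)_{IJ}$ is the sum of these variables $w$ over $a\in\mathcal H$. It has variance $|\mathcal H|$, and its correlation with every admissible $f$ is $o(1)$. Its mean squared error is therefore at least $|\mathcal H|-o(1)$. Sum over the $D(D-1)$ pairs, divide by $D^2$, and multiply by the probability of (9). ∎

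## D Evaluating the exponent: proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* For the upper bound, take any profile and let $U$ be spanned by its directions of level $0$. There is a step with $j=0$ and exactly $k(U)$ legs of positive level. With the largest level first, its cost is at most $q+(k(U)-2)_+\,q/2$.

For the lower bound, give level $0$ to a subspace $U$ and level $\frac12$ to $U^\perp$. Consider a step with $m'$ legs in $U^\perp$. Expanding $\Delta^j$ shows that $m'+2j\ge k(U)$. Its cost is $q+j+(m'-2)/2\ge q+k(U)/2-1$. Recall also that $\alpha_\star\ge q$. ∎

*Proof of Theorem 2.* A suitable $\psi$ exists because the powers of $\rho$ are linearly independent. Assumption 2 holds because $|f_i|\le\frac12$.

Let $F_i$ be the Gaussian smoothing of $f_i$. For task $i$, the functions $F_T$ span the constants and $F_i$. For the pooled problem, they span the constants, $F_1$ and $F_2$.

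Smoothing commutes with $O(2)$. The Taylor series of $F_1$ therefore consists of terms $\|\lambda\|^{2k}\operatorname{Re}(\lambda_1+i\lambda_2)^M$. The term $k=0$ is present, since $\mathbb E[\rho^M\cos^2M\theta]>0$. The Laplacian preserves this family, so every step from task 1 has $m\ge M$. Similarly, the series of $F_2$ starts with a nonzero multiple of $\lambda_1\|\lambda\|^{2J}$. So every step from task 2 has $m+2j\ge2J+1$, and $\nabla\Delta^JF_2(0)\ne0$.

Give both directions a level $e\in[\frac12,\frac q2]$. Steps from task 1 cost at least $q+(M-2)e$. Steps from task 2 cost at least

$$q+J-\tfrac{m-1}2+(m-2)e\ \ge\ q+J-e.$$

Taking $e=q/2$ and $e=\frac12$ in Theorem C.1(b), with $|\mathcal H|=2$, proves the claims on the separate tasks. At $e=J/(M-1)$ the two bounds coincide, which gives the lower bound on the pooled exponent.

Conversely, take any profile, ordered so that $e_1\le e_2$. In its basis, the degree-$M$ term of $F_1$ is $\operatorname{Re}\,\omega(\lambda_1+i\lambda_2)^M$ for some complex $\omega\ne0$. It contains $\lambda_1^{M-1}\lambda_2$ or $\lambda_1^{M-2}\lambda_2^2$, and either monomial gives a step of cost at most $q+(M-2)e_1$. If $e_1>0$, then $\nabla\Delta^JF_2(0)$ also gives a step of cost at most $q+J-e_1$. In all cases the cheapest of these steps costs at most $q+J-J/(M-1)$. ∎

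## E The deep staircase: proof of Theorem 3

Let $P_U$ and $P_{VW}$ project onto the row spaces of the visible and hidden blocks of $A$. We allow additive Gaussian label noise of any fixed variance, including zero.

**Theorem E.1 (Formal version of Theorem 3).** *For the teacher of Section 3, there is a constant $C_0$ such that Algorithm 2, with $n=\lceil pd^2(\log d)^{C_0}\rceil$, satisfies*

$$\|\widehat P-P_U\|^2+\|\widehat P'-P_{VW}\|^2=o_{\mathbb P}(p).$$

*If the noise variance is positive and $n=o(pd^2)$, no estimator of $P_{VW}$ has squared error $o_{\mathbb P}(p)$.*

**Proof sketch.** Symmetry determines the second and fourth Hermite tensors of the link. Lemma B.2, with $j=0$ and $r=3p=o(d)$, transfers them to the actual teacher. Its uniformity over low-rank matrices lets us insert the learned projector and the learned score.

*Proof.* Take $T(y)=y$. Then $|\bar T|\le1$, and (7) holds by Hölder's inequality.

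*The link.* View $B_Q$ and $B_Z$ as $r\times r$ matrices, and let $B_S$ equal $\frac1{\sqrt2}\left(\begin{smallmatrix}0&C\\C^\top&0\end{smallmatrix}\right)$ on the hidden block. These three matrices are orthonormal and have operator norm at most $p^{-1/2}$.

As in Dandi et al. (2026b), write $\bar T=a(Q,Z)+b(Q,Z)S$, with $a$ even and $b$ odd in $Z$. The smoothed link is $F_a(\lambda_U)+F_b(\lambda_U)F_S(\lambda_{VW})$. Each factor is invariant under orthogonal maps within the two nonzero eigenspaces of $B_Z$ or $B_S$. Exchanging these eigenspaces preserves $F_a$ and negates $F_b$ or $F_S$.

Consequently $c_{2,0}=\gamma_1B_Q$, and $c_{4,0}$ is a combination of the symmetrizations of $B_Q\otimes B_Q$, $B_Z\otimes B_Z$ and $B_Z\otimes B_S$. The crossed terms of a symmetrization act on symmetric matrices as $H\mapsto BHB'$, with norm at most $1/p$. Since $\|c_{4,0}\|\le\sqrt{24}$, the coefficients are bounded. As an operator on symmetric matrices,

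$$c_{4,0}=\gamma_0\,B_Q\otimes B_Q+\gamma_2\,B_Z\otimes B_Z+\gamma_3\,(B_Z\otimes B_S+B_S\otimes B_Z)+O(1/p).\tag{12}$$

For standard Gaussian $h$, put $Z'=h_V^\top Ch_W$. Then $(Q,Z,Z')$ converges to $\mathcal N(0,I_3)$, with bounded moments. Also $\mathrm{He}_4(h)[B_Z,B_S]=2ZZ'$, and $\mathrm{He}_4(h)[B_Z,B_Z]=2(Z^2-1)+O_{L^2}(p^{-1/2})$. With $G\sim\mathcal N(0,1)$, integration by parts gives

$$\gamma_1\to\mathbb E\tanh'(G+b_0),\qquad\gamma_2\to\mathbb E\tanh''(G+b_0),\qquad\gamma_3\to\tfrac2{\sqrt\pi}\,\mathbb E\tanh'(G+b_0).$$

All three limits are nonzero. For the second, note that $\tanh''$ is odd and negative on $(0,\infty)$, and that $b_0\ne0$.

*A perturbation bound.* Let $M_0$ be symmetric of rank $k$, with nonzero eigenvalues of modulus $\asymp k^{-1/2}$ and range projector $P_0$. Suppose that $\widehat M$ is symmetric and that $\|(\widehat M-M_0)P\|=o(1)$ uniformly over projectors of rank $k$. The projector $\widehat P_0$ onto the $k$ leading eigenvectors of $\widehat M$ maximizes $\|\widehat MP\|$, so $\|M_0\widehat P_0\|\ge\|M_0\|-o(1)$. Hence $\|M_0(I-\widehat P_0)\|=o(1)$, and $\|\widehat P_0-P_0\|^2=o(k)$.

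*Lower forward step.* Put $M_\bullet=\bar A^\top B_\bullet\bar A$. These three matrices are asymptotically orthonormal, with operator norm $O_{\mathbb P}(p^{-1/2})$. By Lemma B.3, the sampling error of $\widehat{\mathcal T}_2$ has squared operator norm $\widetilde O_{\mathbb P}(D/n)=o_{\mathbb P}(1/p)$. Together with (5), this verifies the perturbation hypothesis for $M_0=\gamma_1M_Q$. So $\|\widehat P-P_U\|^2=o_{\mathbb P}(p)$, and in Frobenius norm

$$M_Q=\widehat P/\sqrt p+o_{\mathbb P}(1),\qquad\widehat PM_Z\widehat P=M_Z+o_{\mathbb P}(1),\qquad\widehat PM_S=o_{\mathbb P}(1).\tag{13}$$

*Upper forward step.* Restricted to the range of $\widehat P$, the sampling error is a $p^2\times p^2$ matrix of squared operator norm $\widetilde O_{\mathbb P}(p^2/n)$. By (13), every admissible $H$ is asymptotically orthogonal to $M_Q$ and $M_S$. Equations (5) and (12) then give, uniformly in $H$,

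$$\widehat{\mathcal T}_4[H,H]=\gamma_2\langle M_Z,H\rangle^2+o_{\mathbb P}(1).$$

By (13), $M_Z$ is within $o_{\mathbb P}(1)$ of an admissible matrix. Therefore $\widehat H=\pm M_Z+o_{\mathbb P}(1)$.

*Backward step.* Since $\|\widehat H\|=1$, the sampling error of $\widehat{\mathcal T}_4[\widehat H]$ again has squared operator norm $o_{\mathbb P}(1/p)$. For a projector $P$ of rank $2p$, apply (5) with $\widehat P$ on two legs and $P(I-\widehat P)$ on a third. This replaces the population tensor by $\mathcal S$. By (12),

$$\mathcal S[\widehat H]=\pm(\gamma_2M_Z+\gamma_3M_S)+o_{\mathbb P}(1).$$

By (13), compression with $I-\widehat P$ leaves $\pm\gamma_3M_S+o_{\mathbb P}(1)$. The perturbation bound gives $\|\widehat P'-P_{VW}\|^2=o_{\mathbb P}(p)$.

*Converse.* The signal is bounded and the noise has positive variance, so the mutual information between $A$ and the data is $O(n)$. An estimator with squared error $o_{\mathbb P}(p)$ can be rounded to a projector $P$ of rank $2p$ such that $\|A_{VW}P\|^2\ge p$ with probability tending to one.

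If $P$ were independent of $A$, this event would have probability $\mathbb P(\chi^2_{4p^2}\ge pD)\le e^{-cpD}$. The data-processing inequality for relative entropy therefore bounds its actual probability by $(O(n)+\log2)/(cpD)$. This tends to zero when $n=o(pd^2)$. ∎
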